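# LOWER BOUNDS FOR SPLITTING A SUPPORT FUNCTION IN MIXED SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

The mixed symmetric dual pair of Yang, Teo and Yang requires its support function to split into blocks. We ask whether a splitting that preserves saddle points can always be obtained by adding variables and a twice differentiable convex-concave kernel. For every $n\ge3$ there are compact convex sets in $\mathbb R^n$ for which no finite number of blocks of dimension less than $n$ suffices. For pyramids over $N$ random points of a sphere, the number of such blocks must grow like a power of $N$. For three-dimensional blocks and $n\ge5$ we determine it up to a factor $O(\sqrt{\log N})$. The bounds extend to $F$-convex kernels that satisfy uniform side conditions. They fail for kernels that only have a Lipschitz gradient.

**Key Words:** Symmetric Duality; Support Function; Generalized Convexity; Slack Function; Metric Entropy

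## 1. INTRODUCTION

Dantzig, Eisenberg and Cottle [6] associated a symmetric pair of dual programs with a convex-concave kernel. Chandra and Husain [4] added square-root terms to the objectives, and Mond and Schechter [14] allowed the support function $s(x|C)$ of any compact convex set. Following the differentiable model of Chandra, Husain and Abha [5], Yang, Teo and Yang [19] divided the variables into a Wolfe group and a Mond-Weir group. They proved duality theorems for twice differentiable $F$-convex kernels.

The division in [19] has a price. The nondifferentiable term must be $s(x^1|C_1)+s(x^2|C_2)$, so that $C$ is a product of smaller sets. One may hope to remove this restriction by rewriting a general term $s(x|C)$ with auxiliary variables. We determine limits on such rewriting. We allow any number of variables and blocks, and a nonlinear twice differentiable kernel that couples them all. We require that saddle points be preserved, and that the kernel be convex-concave or, more generally, uniformly $F$-convex (Definitions 2 and 3). Under these requirements we prove the following.

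- At each point of $C$, any such rewriting yields a linear decomposition of the slack function of $C$ (Theorem 1). For a pyramid, nonlinear kernels save at most one block over bi-affine ones (Theorem 2).
- For $n\ge3$, most pyramids in $\mathbb R^n$, in the sense of Baire category, cannot be split into blocks of dimension less than $n$ (Theorem 3). The dimension is best possible, since $C$ itself is a block of dimension $n$.
- Pyramids over random polytopes need polynomially many such blocks (Theorem 4).

The closest earlier results concern linear lifts of convex cones. Yannakakis [20] and Gouveia, Parrilo and Thomas [8] related lifts to factorizations of slack functions. Fawzi [7], Averkov [1] and Saunderson [17] used neighborliness to exclude lifts over products of small cones. For example, [17] gives an explicit cone in $\mathbb R^{2k+1}$ with no lift over cones of dimension $k$. For $k\ge2$, Theorem 3 lowers $2k+1$ to the optimal $k+1$, though not with an explicit cone, and it also covers nonlinear kernels. Linear lifts of the local cones of polyhedra are studied in [18], and tangent cone obstructions to smooth parametrizations in [12].

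Our counting argument combines two known ideas. One is the comparison of entropies used by Vitushkin and Kolmogorov for superpositions of functions (see [10]). The other is the rounding of normalized factorizations, due to Rothvoss [16] and to Briët, Dadush and Pokutta [2].

## 2. PRELIMINARIES

For a nonempty closed convex set $A$, put $s(\xi|A)=\sup\{\xi^Ta:a\in A\}$, and let $N_A(a)$ be the normal cone at $a$. Then $a\in\partial s(\xi|A)$ if and only if $a\in A$ and $\xi\in N_A(a)$.

We allow unbounded sets so that constraints need no separate notation. For compact $A\subset\mathbb R^k$, the term $s(\xi|A)$ together with the constraint $\xi\ge0$ is $s(\xi|A-\mathbb R^k_+)$. A cone constraint is the support function of the polar cone. A free variable corresponds to $A=\{0\}$.

The *rank* of a function $M(i,j)$ is the least $k$ such that $M(i,j)=\phi(i)^T\psi(j)$ with $\phi,\psi$ taking values in $\mathbb R^k$. For $M\ge0$, let $r_k(M)$ be the least number of nonnegative functions of rank at most $k$ whose sum is $M$. It is $\infty$ if there is no such sum. Restricting $M$ does not increase $r_k$.

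*Definition 1* — The *slack function* of $A$ at $a\in A$ is
$$S_{A,a}(\xi,a')=\xi^T(a-a')\ge0,\qquad \xi\in N_A(a),\ a'\in A.$$
The *order* of $A$ is the largest rank of its slack functions.

The order is at most $\dim A$. Half-lines, and ellipsoids of any dimension, have order at most one.

In this notation the Wolfe type pair of [14] is as follows.

**Primal Problem (P).** Minimize $f(x,y)+s(x|C)-y^T\nabla_2f(x,y)$ subject to $\nabla_2f(x,y)\in D$.

**Dual Problem (D).** Maximize $f(u,v)-s(v|D)-u^T\nabla_1f(u,v)$ subject to $-\nabla_1f(u,v)\in C$.

A point $(\bar x,\bar y)$ is feasible for both problems, with equal objective values, exactly when
$$-\nabla_1f(\bar x,\bar y)\in\partial s(\bar x|C),\qquad \nabla_2f(\bar x,\bar y)\in\partial s(\bar y|D).\tag{1}$$
The Mond-Weir and mixed pairs lead to the same conditions. For convex-concave $f$, they say that $(\bar x,\bar y)$ is a saddle point of $f(x,y)+s(x|C)-s(y|D)$.

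*Definition 2* — Let $C\subset\mathbb R^n$, $A=A_1\times\dots\times A_p$ and $B=B_1\times\dots\times B_q$ be nonempty closed convex sets. Let $P$ and $Q$ be the sets on which $s(\cdot|A)$ and $s(\cdot|B)$ are finite, and let $K$ be twice Fréchet differentiable. The function
$$L(x,\xi,\eta)=K(x,\xi,\eta)+\sum_{i=1}^p s(\xi^i|A_i)-\sum_{j=1}^q s(\eta^j|B_j)$$
on $\mathbb R^n\times P\times Q$ is a *model* of $C$ if the following hold.

- (M1) For every $x$ in a normal cone of $C$, there is $\xi\in P$ such that $L(x,\xi,\eta)\le s(x|C)$ for all $\eta\in Q$.
- (M2) For every $w\in C$, there is $\eta\in Q$ such that $L(x,\xi,\eta)\ge w^Tx$ for all $(x,\xi)\in\mathbb R^n\times P$.

The *blocks* of the model are those $A_i$ and $B_j$ that are not single points. Thus free variables are not counted.

These conditions say precisely that $L$ can replace $s(x|C)$ without losing saddle points. Indeed, let $f$ be convex-concave and let (1) hold. Choose $\bar\xi$ by (M1) for $\bar x$, and $\bar\eta$ by (M2) for $w=-\nabla_1f(\bar x,\bar y)$. Then $(\bar x,\bar\xi;\bar y,\bar\eta)$ is a saddle point of $f+L-s(y|D)$, with unchanged value. Conversely, if saddle points extend in this way just for the linear kernels $f=-w^Tx$, $w\in C$, with $D=\{0\}$, then (M1) and (M2) hold.

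We write $X=(x,\xi)$, and $\nabla_1K$, $\nabla_2K$ for the gradients in $X$ and $\eta$.

*Definition 3* — A model is *uniformly $F$-convex* if there are real functionals $F_1,F_2$, sublinear in the third argument, such that for all $X=(x,\xi)$ and $U$ in $\mathbb R^n\times P$ and all $\eta,\zeta\in Q$,
$$K(X,\eta)-K(U,\eta)\ge F_1(X,U;\nabla_1K(U,\eta)),\tag{2}$$
$$K(X,\zeta)-K(X,\eta)\ge F_2(\eta,\zeta;-\nabla_2K(X,\zeta)),\tag{3}$$
$$F_1(X,U;-g)-U^Tg+x^Tw+s(\xi|A)\ge0\quad\text{for all }g=(w,a)\in\mathbb R^n\times A,\tag{4}$$
$$F_2(\eta,\zeta;-b)-\zeta^Tb+s(\eta|B)\ge0\quad\text{for all }b\in B.\tag{5}$$
We denote by $m_k(C)$ the least number of blocks in a uniformly $F$-convex model of $C$ whose blocks all have order at most $k$. It is $\infty$ if there is no such model.

Every model with a convex-concave kernel is uniformly $F$-convex: take $F_1(X,U;g)=(X-U)^Tg$ and $F_2(\eta,\zeta;b)=(\eta-\zeta)^Tb$. Conditions (4) and (5) correspond to the side conditions (i) and (iii) of [19, Theorem 1]. There they are imposed only on gradients at feasible points. Here they are imposed on all the indicated vectors, and our proofs use this.

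*Lemma 1* — A uniformly $F$-convex model has the following properties.

(a) For $X=(x,\xi)$ and $U$ in $\mathbb R^n\times P$, there is $\tilde X=(x,\tilde\xi)$ with $s(\tilde\xi|A)\le s(\xi|A)$ and
$$K(X,\eta)\ge K(U,\eta)+\nabla_1K(U,\eta)^T(\tilde X-U)\quad\text{for all }\eta\in Q.$$

(b) For $\eta,\zeta\in Q$, there is $\tilde\eta$ with $s(\tilde\eta|B)\le s(\eta|B)$ and
$$K(X,\eta)\le K(X,\zeta)+\nabla_2K(X,\zeta)^T(\tilde\eta-\zeta)\quad\text{for all }X\in\mathbb R^n\times P.$$

PROOF: The finite sublinear function $F_1(X,U;\cdot)$ is the support function of a compact convex set $\Theta$. By (4) and the minimax theorem [15, Corollary 37.3.2], there is a single $\theta\in\Theta$ such that
$$-(\theta+U)^T(w,a)+x^Tw+s(\xi|A)\ge0\quad\text{for all }(w,a)\in\mathbb R^n\times A.$$
Put $\tilde X=U+\theta$. Since $w$ is arbitrary, the first component of $\tilde X$ is $x$. The inequality then gives $s(\tilde\xi|A)\le s(\xi|A)$. Since $F_1(X,U;g)\ge\theta^Tg$ for all $g$, (2) gives the rest of (a). Part (b) follows in the same way from (3) and (5). □

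## 3. LOWER BOUNDS FOR SPLITTING

**Theorem 1** — (Linearization) *Let $C$ have a uniformly $F$-convex model, and let $\bar w\in C$. Then there are $a\in A$, $b\in B$ and maps*
$$x\mapsto(\xi_x,b_x)\in N_A(a)\times B,\qquad w\mapsto(\eta_w,a_w)\in N_B(b)\times A$$
*such that, for all $x\in N_C(\bar w)$ and $w\in C$,*
$$S_{C,\bar w}(x,w)=\sum_{i=1}^pS_{A_i,a^i}(\xi_x^i,a_w^i)+\sum_{j=1}^qS_{B_j,b^j}(\eta_w^j,b_x^j).\tag{6}$$
*In particular, $m_k(C)\ge r_k(S_{C,\bar w})$.*

PROOF: Choose $X_0=(0,\xi_0)$ by (M1) for $x=0$, and $\eta_0$ by (M2) for $\bar w$. Then
$$L(X_0,\eta)\le0\le L(X,\eta_0)-\bar w^Tx\quad\text{for all }X\in\mathbb R^n\times P,\ \eta\in Q.$$
Hence $L(X_0,\eta_0)=0$, and the first order optimality conditions give
$$\nabla_1K(X_0,\eta_0)=(\bar w,-a),\qquad\nabla_2K(X_0,\eta_0)=b,\tag{7}$$
with $a\in\partial s(\xi_0|A)$ and $b\in\partial s(\eta_0|B)$. Consequently
$$K(X_0,\eta_0)+a^T\xi_0-b^T\eta_0=0.\tag{8}$$
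Let $H$ be the derivative of $\nabla_1K$ with respect to $\eta$ at $(X_0,\eta_0)$. Since $K$ is twice differentiable, the derivative of $\nabla_2K$ with respect to $X$ at that point is $H^T$.

Let $x\in N_C(\bar w)$. Choose $\xi$ by (M1). Let $\xi_x$ be the vector $\tilde\xi$ of Lemma 1(a) for $U=X_0$, and put $\alpha=(x,\xi_x-\xi_0)$. For all $\eta\in Q$,
$$\Phi(\eta):=K(X_0,\eta)+\nabla_1K(X_0,\eta)^T\alpha+s(\xi_x|A)-s(\eta|B)\le L(x,\xi,\eta)\le\bar w^Tx.$$
From (7) and (8),
$$\Phi(\eta_0)=\bar w^Tx+s(\xi_x|A)-a^T\xi_x\ge\bar w^Tx.$$
So equality holds. Therefore $\xi_x\in N_A(a)$, and $\eta_0$ maximizes $\Phi$. The latter gives
$$b_x:=b+H^T\alpha\in\partial s(\eta_0|B).\tag{9}$$

Now let $w\in C$. Choose $\eta$ by (M2). Let $\eta_w$ be the vector $\tilde\eta$ of Lemma 1(b) for $\zeta=\eta_0$, and put $\beta=\eta_w-\eta_0$. For all $X'=(x',\xi')\in\mathbb R^n\times P$,
$$\Psi(X'):=K(X',\eta_0)+\nabla_2K(X',\eta_0)^T\beta+s(\xi'|A)-s(\eta_w|B)-w^Tx'\ge L(X',\eta)-w^Tx'\ge0.$$
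From (7) and (8), $\Psi(X_0)=b^T\eta_w-s(\eta_w|B)\le0$. Therefore $\eta_w\in N_B(b)$, and $X_0$ minimizes $\Psi$. The latter gives
$$H\beta=(w-\bar w,\ a-a_w)\quad\text{for some }a_w\in\partial s(\xi_0|A).\tag{10}$$

Both $a$ and $a_w$ lie in $\partial s(\xi_0|A)$, so $\xi_0^T(a-a_w)=0$. Likewise $\eta_0^T(b_x-b)=0$. Computing $\alpha^TH\beta$ once from (10) and once from (9), we obtain
$$x^T(w-\bar w)+\xi_x^T(a-a_w)=\eta_w^T(b_x-b).$$
The normal cone of a product is the product of the normal cones, so this is (6). Each summand in (6) is a nonnegative function of $(x,w)$ whose rank is at most the order of the corresponding set. Single points contribute zero. □

For a nonempty compact convex set $E\subset\mathbb R^{n-1}$, define the *pyramid*
$$C(E)=\operatorname{conv}\big(\{0\}\cup(\{1\}\times E)\big)\subset\mathbb R^n,$$
and write $S_E=S_{C(E),0}$. Its support function is $\max\{0,\ x_1+s((x_2,\dots,x_n)|E)\}$. If $h_i$ are affine functions that are nonnegative on $E$, and $z_j\in E$, then the matrix $(h_i(z_j))$ is a restriction of $S_E$.

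For pyramids, Theorem 1 is sharp up to one block. The construction is that of [8, 20], written as a saddle function.

**Theorem 2** — (Pyramids) *For every $k\ge1$,*
$$r_k(S_E)\le m_k(C(E))\le r_k(S_E)+1.$$
*When $r_k(S_E)$ is finite, the upper bound holds with a bi-affine kernel and blocks of dimension at most $k$.*

PROOF: The lower bound is Theorem 1. For the upper bound, put $C=C(E)$ and suppose that
$$-x^Tw=\sum_{l=1}^r\phi_l(x)^T\psi_l(w)\qquad(x\in N_C(0),\ w\in C),$$
with nonnegative summands and with $\phi_l,\psi_l$ taking values in $\mathbb R^k$. Write $\phi=(\phi_l)$ and $\psi=(\psi_l)$. Let $T_l$ be the closed convex cone generated by $\psi_l(C)$. Let $\Pi$ be the orthogonal projection onto $\{(w,\psi(w)):w\in C\}^\perp$. Define
$$K=x^Tw+\lambda(1-w_1)-\mu^T\Pi(w,z),\qquad \xi=(\lambda,\mu),\quad\eta=(w,z).$$
The blocks are the constraints $\lambda\ge0$ and $z_l\in T_l$. The variables $\mu$ and $w$ are free.

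For $w\in C$, the choice $z=\psi(w)$ gives (M2). Given $x$, take $\lambda=s(x|C)\ge0$. Then $x'=x-\lambda e_1\in N_C(0)$, and $\mu=(x',\phi(x'))$ satisfies $\Pi\mu=\mu$. With these choices $K=\lambda-\phi(x')^Tz\le\lambda$, which is (M1). □

We next construct matrices with large $r_k$. We use Bronshtein's theorem [3]: for $d\ge2$ and $0<\delta<1$, the nonempty compact convex subsets of $[-1,1]^d$ can be divided into at most $\exp(c_d\,\delta^{-(d-1)/2})$ classes of Hausdorff diameter at most $\delta$. For $d=1$, clearly $O(\delta^{-2})$ classes suffice.

*Lemma 2* — For $n\ge3$ and $k\ge2$ there is $c_0=c_0(n,k)>0$ with the following property. Let $0<\varepsilon\le\frac12$, and let $y_t^0,y_t^1$ $(1\le t\le N)$ be $2N$ unit vectors in $\mathbb R^{n-1}$ at mutual distances at least $\varepsilon$. For $\omega\in\{0,1\}^N$ define the $N\times N$ matrix
$$M_\omega(t,t')=1-\tfrac12\varepsilon^2-\big(y_t^{1-\omega_t}\big)^Ty_{t'}^{\omega_{t'}},$$
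whose entries lie in $[0,2]$. If an integer $m\ge1$ satisfies
$$m^{(k+2)/4}\varepsilon^{-(k-2)}+m^2\log(m/\varepsilon)\le c_0N,\tag{11}$$
then $r_k(M_\omega)\le m$ for at most $2^Ne^{-N/16}$ of the vectors $\omega$.

PROOF: Let $\Omega$ be the set of $\omega$ with $r_k(M_\omega)\le m$. We divide $\Omega$ into few classes and show that each class is small.

*Normalization.* For each $\omega\in\Omega$ fix a decomposition $M_\omega=M_1+\dots+M_m$ into nonnegative matrices of rank at most $k$. The singular value decomposition gives $M_l(t,t')=\phi_l(t)^T\psi_l(t')$, with vectors in $\mathbb R^k$ satisfying
$$\sum_t|\phi_l(t)|^2=\sum_t|\psi_l(t)|^2\le\sqrt k\,\|M_l\|_F.$$
Here $\|\cdot\|_F$ is the Frobenius norm. Since the $M_l$ are nonnegative,
$$\sum_l\|M_l\|_F^2\le\|M_\omega\|_F^2\le4N^2,$$
and so $\sum_l\|M_l\|_F\le2\sqrt m\,N$. In $\mathbb R^d$, where $d=n+km$, put
$$p_t=\big(\tfrac12\varepsilon^2-1,\ y_t^{1-\omega_t},\ \phi_1(t),\dots,\phi_m(t)\big),\qquad q_t=\big(1,\ y_t^{\omega_t},\ \psi_1(t),\dots,\psi_m(t)\big).$$
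Then $p_t^Tq_{t'}=0$ for all $t,t'$, and
$$\sum_t|p_t|^2\le4\sqrt{km}\,N,\qquad\sum_t|q_t|^2\le4\sqrt{km}\,N.\tag{12}$$
Let $\Pi$ be the orthogonal projection onto the span of the $q_t$. Let $T_l\subset\mathbb R^k$ be the convex cone generated by the vectors $\psi_l(t)$. Then $\Pi p_t=0$, and $\phi_l(t)^Tz\ge0$ for $z\in T_l$.

*The classes.* Put $\delta=\varepsilon^2/(64\sqrt{km})$. Record for each entry of $\Pi$ the interval that contains it, in a fixed partition of $[-1,1]$ into $\lceil2d/\delta\rceil$ equal intervals. For each $l$ and each of the $2k$ facets of $[-1,1]^k$, record whether $T_l$ meets the facet. If it does, record the Bronshtein class of the intersection, which is a compact convex subset of a $(k-1)$-dimensional cube.

Put $\omega$ and $\omega'$ in one class if their records agree. Marking the data of $\omega'$ by primes, we then have
$$\|\Pi-\Pi'\|\le\delta,\qquad\operatorname{dist}(z,T_l)\le\delta|z|\quad\text{for all }z\in T_l'.\tag{13}$$
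The first bound is in the operator norm. The second follows by scaling $z$ onto the boundary of the cube. The logarithm of the number of classes is at most
$$c_1\big(m\,\delta^{-(k-2)/2}+d^2\log(d/\delta)\big)\le c_2\big(m^{(k+2)/4}\varepsilon^{-(k-2)}+m^2\log(m/\varepsilon)\big),$$
where $c_1,c_2$ depend only on $n$ and $k$. With $c_0=1/(16c_2)$, condition (11) shows that there are at most $e^{N/16}$ classes.

*The size of a class.* Let $\omega,\omega'$ lie in one class, and suppose $\omega_t\ne\omega_t'$. Then $y_t^{1-\omega_t}=y_t^{\omega_t'}$. By the second bound in (13),
$$p_t^Tq_t'=\tfrac12\varepsilon^2+\sum_l\phi_l(t)^T\psi_l'(t)\ge\tfrac12\varepsilon^2-\delta|p_t||q_t'|.$$
By the first bound,
$$p_t^Tq_t'=p_t^T(\Pi'-\Pi)q_t'\le\delta|p_t||q_t'|.$$
Thus $\varepsilon^2\le4\delta|p_t||q_t'|$. Sum over these $t$, and use (12) and the Cauchy-Schwarz inequality. It follows that $\omega$ and $\omega'$ differ in at most $16\delta\sqrt{km}\,N/\varepsilon^2=N/4$ places. By Hoeffding's inequality, a class therefore has at most $2^Ne^{-N/8}$ members. Hence $|\Omega|\le2^Ne^{-N/16}$. □

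**Theorem 3** — (Sets that cannot be split) *Let $n\ge3$. In the space of nonempty compact convex sets $E\subset\mathbb R^{n-1}$, with the Hausdorff metric, there is a dense $G_\delta$ set on which $r_{n-1}(S_E)=\infty$. For these $E$, every uniformly $F$-convex model of $C(E)$ has a block of order, and hence of dimension, at least $n$. Moreover, the sets $C$ with $m_{n-1}(C)=\infty$ are dense among the nonempty compact convex subsets of $\mathbb R^n$.*

PROOF: Let $\mathcal O_m$ consist of those $E$ for which some finite matrix $(h_i(z_j))$ has $r_{n-1}>m$, where $z_j\in E$ and the $h_i$ are affine and nonnegative on $E$. We show that $\mathcal O_m$ is open and dense.

The nonnegative matrices of a given size with $r_{n-1}\le m$ form a closed set. Indeed, the summands are bounded by their sum, and rank does not increase in a limit. If $E'$ is within distance $\rho$ of $E\in\mathcal O_m$, replace $z_j$ by its nearest point in $E'$, and $h_i$ by $h_i+\rho|\nabla h_i|$. The new functions are nonnegative on $E'$, and the matrix changes by $O(\rho)$. So $\mathcal O_m$ is open.

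Polytopes are dense, so it suffices to approximate a polytope $E_0$. Let $v$ be a vertex of $E_0$, and let $\rho>0$. The cone $N_{E_0}(v)$ has nonempty interior. For small $\varepsilon$ it therefore contains $2N$ unit vectors $y_t^0,y_t^1$ at mutual distances at least $\varepsilon$, with $N\ge c\,\varepsilon^{-(n-2)}$ and $c>0$ independent of $\varepsilon$. For $k=n-1$ and fixed $m$, the left side of (11) is
$$O\big(\varepsilon^{-(n-3)}+\log(1/\varepsilon)\big)=o(N).$$
For small $\varepsilon$, Lemma 2 thus gives $\omega$ with $r_{n-1}(M_\omega)>m$. Put
$$z_t=v+\rho y_t^{\omega_t},\qquad h_t(z)=1-\tfrac12\varepsilon^2-\rho^{-1}\big(y_t^{1-\omega_t}\big)^T(z-v),$$
and let $E=\operatorname{conv}(E_0\cup\{z_1,\dots,z_N\})$. Each $h_t$ is positive on $E_0$, and $h_t(z_{t'})=M_\omega(t,t')\ge0$. Hence $E\in\mathcal O_m$, and $E$ is within distance $\rho$ of $E_0$.

By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ set. On it $r_{n-1}(S_E)=\infty$, and Theorem 1 gives the assertion about models.

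For the last assertion, fix such an $E$. It has interior points, since otherwise $S_E$ would have rank less than $n$. Each $\mathcal O_m$ is invariant under invertible affine maps, so we may assume $0\in\operatorname{int}E$. Given a compact convex set $C_0\subset\mathbb R^n$ with an interior point $\bar w$, put
$$C=C_0\cap\big(\bar w+\operatorname{cone}C(\lambda E)\big),\qquad\lambda>0.$$
A positive multiple of $S_{\lambda E}$ is a restriction of $S_{C,\bar w}$, so $m_{n-1}(C)=\infty$ by Theorem 1. As $\lambda\to\infty$, the set $C$ tends to $C_0\cap\{w:w_1\ge\bar w_1\}$. This is close to $C_0$ when $\bar w_1$ is close to the minimum of $w_1$ on $C_0$. Sets $C_0$ with interior points are dense, which completes the proof. □

A polytope can always be split into finitely many blocks. The next theorem bounds their number.

**Theorem 4** — (Random polytopes) *Fix $2\le k<n$, and put*
$$\gamma=\frac{4(n-k)}{(k+2)(n-2)}.$$
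*Let $E_N$ be the convex hull of $N$ independent uniform points on the unit sphere of $\mathbb R^{n-1}$. There are $c,c'>0$, depending only on $n$ and $k$, such that with probability tending to one,*
$$c\,\min\big\{N^\gamma,\ \sqrt{N/\log N}\big\}\le m_k(C(E_N))\le c'\sqrt N.$$
*The bounds agree up to a factor $O(\sqrt{\log N})$ when $\gamma\ge\frac12$. This is the case for $k=2$; for $k=3$, $n\ge5$; for $k=4$, $n\ge10$; and for $k=5$, $n\ge26$.*

PROOF: Kwan, Sauermann and Zhao [11] proved that, in fixed dimension, $E_N$ is with probability tending to one the linear image of a polytope with $O(\sqrt N)$ facets. By Yannakakis's theorem [20], its matrix of facet slacks at vertices is then a sum of $O(\sqrt N)$ nonnegative matrices of rank one. Every affine function that is nonnegative on $E_N$ is a nonnegative combination of facet slacks. Every point of $C(E_N)$ is a nonnegative combination of the points $(1,y)$ with $y$ a vertex. Hence $r_1(S_{E_N})=O(\sqrt N)$, and Theorem 2 gives the upper bound.

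For the lower bound, draw $2N$ independent uniform points $y_t^0,y_t^1$ and an independent uniform $\omega\in\{0,1\}^N$. We may take $E_N=\operatorname{conv}\{y_t^{\omega_t}\}$. Put $\varepsilon=c_3N^{-1/(n-2)}$. Call one of the $2N$ points *isolated* if all the others are at distance at least $\varepsilon$ from it. For small $c_3$, a given point fails to be isolated with probability at most $1/8$. So the expected number of non-isolated points is at most $N/4$.

Moving one point changes this number by at most a constant depending on $n$. Indeed, the other points whose status changes lie within $\varepsilon$ of its old or new position, and they are at mutual distances at least $\varepsilon$. By the bounded differences inequality [13], with probability tending to one at most $N/2$ points are not isolated. The set $I$ of indices $t$ for which both $y_t^0$ and $y_t^1$ are isolated then has at least $N/2$ elements.

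Condition on such a choice of points. For $t\in I$, the affine function $1-\frac12\varepsilon^2-(y_t^{1-\omega_t})^Tz$ is nonnegative on $E_N$. So the matrix of Lemma 2, formed with the indices in $I$, is a restriction of $S_{E_N}$. Let
$$m=\big\lfloor c\min\{N^\gamma,\sqrt{N/\log N}\}\big\rfloor.$$
If $c$ is small and $N$ is large, (11) holds with $|I|$ in place of $N$. Thus $r_k(S_{E_N})>m$ with conditional probability at least $1-e^{-N/32}$. Theorem 1 completes the proof. □

## 4. SPECIAL CASES

We now apply the theorems to particular blocks and kernels, and examine the hypotheses.

(i) *Sign constraints and square roots.* The pairs of [4] and [5] use only blocks of order one. If $C$ has a uniformly $F$-convex model with such blocks, then (6) reads $x^T(\bar w-w)=\sum_{l=1}^m\phi_l(x)\psi_l(w)$ with nonnegative scalar functions. Hence
$$N_C(\bar w)=\Big\{x:\ \text{there is }\lambda\in\mathbb R_+^m\text{ with }x^T(\bar w-w)=\sum_l\lambda_l\psi_l(w)\text{ for all }w\in C\Big\}.$$
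This cone is polyhedral. Therefore $\max\{0,\ x_1+(x_2^2+x_3^2)^{1/2}\}$ has no such model, whatever the number of square-root terms.

Nonlinear kernels can nevertheless produce curved sets. The kernel $K=x^T\eta+\xi(1-|\eta|^2)$, with the single constraint $\xi\ge0$, gives a convex-concave model of the unit ball.

(ii) *Largest eigenvalues.* Let $\Delta_r$ be the set of positive semidefinite $r\times r$ matrices of trace one, so that $s(\cdot|\Delta_r)$ is the largest eigenvalue. For $r\ge3$, it has no uniformly $F$-convex model whose blocks have order one or are sets $\Delta_{r'}$ with $r'<r$.

To see this, take $\bar w=e_re_r^T$. The slack function there restricts to $\langle Z,W\rangle$, where $Z\succeq0$ has size $r-1$ and $W\in\Delta_{r-1}$. A normal to $\Delta_{r'}$ at $a$ has the form $\lambda I-Z'$ with $Z'\succeq0$ and $Z'a=0$. So the slack function of $\Delta_{r'}$ at $a$ is an inner product of positive semidefinite matrices on $\ker a$, whose dimension is at most $r-2$.

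As in (i), equation (6) would express the semidefinite cone of size $r-1$ as a projection of a linear section of a finite product of semidefinite cones of size $r-2$. Averkov [1] proved that no such expression exists.

(iii) *Linear lifts.* Let $E$ be as in Theorem 3. Then $\operatorname{cone}C(E)\subset\mathbb R^n$ is not a linear image of a linear section of any finite product of closed convex cones of dimension less than $n$. Indeed, by [17, Theorem 3.3 and Lemma 3.4], such a lift would factor the slack function through faces of these cones. This would give $r_{n-1}(S_E)<\infty$.

(iv) *The constraint $x\ge0$.* In [19] the support function is needed only on the orthant, so the set to be modelled is $C-\mathbb R_+^n$. This does not remove the obstruction. If $C$ has interior points, then $N_C(\bar w)$ is pointed, and after a linear change of coordinates it lies in $\mathbb R^n_+$. Then $S_{C,\bar w}$ is a restriction of $S_{C-\mathbb R^n_+,\bar w}$. In these coordinates, the lower bounds of Theorems 3 and 4 hold for $C-\mathbb R_+^n$.

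(v) *The Mond-Weir group.* Suppose that a model is to satisfy the usual pseudoconvexity hypotheses after being added to any linear kernel $g(x,y)$. That is, for fixed $a\in A$ and $b\in B$, the function $g+K+a^T\xi$ is pseudoconvex in $(x,\xi)\in\mathbb R^n\times P$, and $g+K-b^T\eta$ is pseudoconcave in $(y,\eta)\in\mathbb R\times Q$. Then $K$ is convex-concave, so our bounds apply.

The argument is standard (see [9]). Given $X,X'$ with $x\ne x'$, choose $g$ so that the first function has equal values at $X$ and $X'$. Quasiconvexity then gives the convexity inequality for $K$ on the segment between them. The case $x=x'$ follows by continuity. For concavity, take $g=y$ and choose the two values of $y$ so that the endpoint values agree.

(vi) *Twice differentiability cannot be weakened to a Lipschitz gradient.* For any nonempty compact convex $C$, consider the classical augmented Lagrangian
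$$K(x,\xi,\eta)=x^T\eta+\tfrac12|\xi|^2-\tfrac12\operatorname{dist}^2(\xi+\eta,C)=x^T\eta+\max_{w\in C}\big\{\xi^T(w-\eta)-\tfrac12|w-\eta|^2\big\},$$
with $\xi,\eta\in\mathbb R^n$ free. The first expression shows that $K$ has a Lipschitz gradient and is concave in $\eta$. The second shows that it is convex in $(x,\xi)$, that $\xi=x$ gives (M1), and that $\eta=w$ gives (M2). No blocks are needed at all. Thus the obstruction comes from twice differentiability, the standing assumption of [19].

We leave open the case $n=2$ of Theorem 3, and the exact exponent in Theorem 4 when $\gamma<\frac12$. We claim no lower bound when the side conditions (4) and (5) are imposed only on gradients at feasible points.
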